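# Conditioning of incomplete Cholesky factorizations with low off-diagonal ranks: a size-independent bound and a sharp growth rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an arbitrary symmetric positive definite matrix with $n\times n$ blocks can be preconditioned by a Cholesky factor with low off-diagonal ranks. At each of the $n-1$ cuts between blocks, we take as rank the number of canonical correlations above a threshold $\gamma<1$. No preconditioner with condition number at most $(1+\gamma)/(1-\gamma)$ has a smaller rank at any cut. We construct a factor with at most these ranks whose errors do not accumulate from cut to cut. The condition number is bounded in terms of $\gamma$ and the correlations discarded at the single worst cut, with no dependence on $n$ or on the conditioning of the matrix. It is also at most $\frac{1+\gamma}{1-\gamma}(12n)^{(4/\pi)\arcsin\gamma}$, and in the worst case no preconditioner with the same ranks has a smaller exponent. An example shows that orthogonal dropping by truncated SVD can be exponentially worse. In exact arithmetic the construction has cubic cost in general, and linear cost for a semiseparable input with bounded ranks and block sizes.

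**Key words.** incomplete Cholesky, conditioning analysis, semiseparable matrices, canonical correlations, preconditioner

**AMS subject classifications.** 65F08, 65F35, 15A60

## 1. Introduction

We consider the preconditioning of a real symmetric positive definite (SPD) $N\times N$ matrix $A$, partitioned into $n\times n$ blocks, by $B=R^TR$, where $R$ is upper triangular and each submatrix $R_{1:k,k+1:n}$ has low rank. Such a factor is called sequentially semiseparable (SSS). For bounded ranks and block sizes it is stored and applied at a cost linear in $n$. The basic questions are which ranks are needed and what condition number they deliver.

Factorizations based on orthogonal dropping [11, 21] produce a rank-structured preconditioner for every SPD matrix. Their conditioning was analyzed by Napov [17]. Write

$$\chi(\sigma)=\frac{1+\sigma}{1-\sigma}.$$

Napov proves that $\ell$ approximation steps with accuracies $\gamma_1,\dots,\gamma_\ell$ give

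$$\kappa(B^{-1}A)\le\prod_{k=1}^{\ell}\chi(\gamma_k),\tag{1.1}$$

and obtains a better, sharp estimate when each row is modified only once. To keep these estimates bounded, the accuracies are taken of order $\ell^{-1}$ and $\ell^{-1/2}$, respectively [17, section 4.3].

Later methods scale the off-diagonal blocks before compressing them along a tree [22, 23]. For $l$ levels and tolerance $\tau$, the enhanced scheme of Xia [20] satisfies $\kappa(B^{-1}A)\le1+[(1+\tau^2)^l-1]\kappa(A)$. It retains the off-diagonal blocks of $A$ and costs $O(N^2)$ per application. These estimates deteriorate with the number of steps or levels, and they do not say whether other factors with the same ranks would do better.

Here we show that the accumulation over steps can be avoided. Let $\sigma_1^{(k)}\ge\sigma_2^{(k)}\ge\cdots$ be the canonical correlations of $A$ at the cut after block $k$. They are the singular values of the scaled off-diagonal submatrix, and the largest one is the Cauchy–Bunyakovsky–Schwarz (CBS) constant of the cut. Let $r_k$ of them exceed a threshold $\gamma<1$. For every SPD matrix, the best condition number $\kappa_{\rm opt}$ attainable with ranks at most $r_k$ satisfies

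$$\max_k\ \chi\big(\sigma^{(k)}_{r_k+1}\big)\ \le\ \kappa_{\rm opt}\ \le\ \max_k\ \prod_{j>r_k}\chi\big(\sigma^{(k)}_j\big)^{13}.\tag{1.2}$$

The left inequality is elementary. The right one replaces the product over all steps in (1.1) by a product over the correlations discarded at one cut. If the correlations are bounded by a fixed summable sequence, a fixed threshold therefore gives bounded ranks and a bounded condition number, whatever $n$ and $\kappa(A)$.

With no assumption on decay, we prove

$$\kappa_{\rm opt}\le\chi(\gamma)\,(12n)^{\frac4\pi\arcsin\gamma}.\tag{1.3}$$

For each rank $r$ there are matrices with $r_k=r$ and $\kappa_{\rm opt}\ge(n/2)^{\frac4\pi\arcsin\gamma}$. Thus thresholds $\gamma=O(1/\log n)$ are sufficient for a bounded condition number and, in the worst case, necessary. Both upper bounds come from one explicit algorithm.

The closest precedents are in systems theory. For rational spectral densities, that is, for infinite block Toeplitz matrices, relative error bounds by products of $\chi(\sigma_j)$ are due to Glover [8] and Green [9]; see also [10]. Their proofs use time invariance, and (1.2) is a counterpart for arbitrary SPD matrices. Dewilde and van der Veen [5] extended the Hankel-norm theory of [1] to triangular matrices. Our algorithm starts from a weighted version of their approximation, obtained through positive subspaces of an indefinite form in the spirit of Ball and Helton [2]. The new part is the passage from this nonsymmetric approximation to an SPD preconditioner, together with the conditioning analysis. When all $r_k$ vanish, polynomial growth in $n$ is known from the theory of Schauder bases [12, 18], and the angle $\arcsin\gamma$ goes back to Helson and Szegő [14].

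Section 2 presents the algorithm and section 3 its analysis. Section 4 compares it with orthogonal dropping on an example, and section 5 concludes.

**Notation.** $M_{i:j,k:l}$ is the submatrix formed by block rows $i,\dots,j$ and block columns $k,\dots,l$, and $\operatorname{blockdiag}(M)$ is the block-diagonal part of $M$. We set $\operatorname{sym}M=(M+M^T)/2$ and $\|x\|_A^2=x^TAx$. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_*$ is the sum of the singular values. $M\preceq M'$ means that $M'-M$ is positive semidefinite. For SPD matrices, $\kappa(B^{-1}A)$ is the ratio of the extreme eigenvalues of $B^{-1}A$. Logarithms are natural.

## 2. Factorization algorithm

### 2.1. General setting

Let $A$ have $n\ge2$ diagonal blocks of orders $m_1,\dots,m_n$, and set $N_k=m_1+\dots+m_k$. Let $\mathcal P_k$ be the space of vectors supported on the first $k$ blocks, and $\mathcal Q_k$ the space of those supported on the last $n-k$. The cut $k$, $1\le k<n$, induces a partitioning

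$$A=\begin{pmatrix}A^{(k)}_{11}&A^{(k)}_{12}\\A^{(k)}_{21}&A^{(k)}_{22}\end{pmatrix},$$

and we use the same notation for other matrices. We omit the superscript when the cut is fixed.

The *canonical correlations* $\sigma_j^{(k)}(A)<1$ are the singular values of $A_{11}^{-1/2}A_{12}A_{22}^{-1/2}$, in decreasing order and padded with zeros. We write $\sigma_j^{(k)}$ for those of $A$. For $0\le\gamma<1$ we define

$$r_k=r_k(\gamma)=\#\{j:\sigma_j^{(k)}>\gamma\},\qquad \Pi=\Pi(\gamma)=\max_{1\le k<n}\ \prod_{j>r_k}\chi\big(\sigma_j^{(k)}\big),\tag{2.1}$$

with $r_0=r_n=0$. The *ranks* of an SPD matrix $B$ are those of the submatrices $B_{12}^{(k)}$. If $B=R^TR$ with $R$ upper triangular, then $B_{12}=R_{11}^TR_{12}$, so they are also the ranks of $R_{1:k,k+1:n}$.

### 2.2. The algorithm

Consider the quadratic form in $2N$ variables

$$q(x,w)=\gamma^2\|x\|_A^2-\|x-A^{-1}w\|_A^2=2x^Tw-(1-\gamma^2)\,x^TAx-w^TA^{-1}w.\tag{2.2}$$

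Group the variables into the $n$ blocks $(x_1,w_1),\dots,(x_n,w_n)$, and let $H$ be the symmetric matrix of $q$ in this ordering.

**Algorithm 2.1.** The input is $A$ and a threshold $\gamma\in(0,1)$ different from all $\sigma_j^{(k)}$.

1. Factorize $H=U^T\Delta U$, with $U$ unit block upper triangular and $\Delta=\operatorname{blockdiag}(\Delta_1,\dots,\Delta_n)$.
2. For each $k$, let the columns of $\Theta_k$ be a basis of a maximal subspace on which $\Delta_k$ is positive definite; there may be no columns. Set $G=U^{-1}\operatorname{blockdiag}(\Theta_1,\dots,\Theta_n)$. Let $X$ and $W$ consist of the $x$-rows and the $w$-rows of $G$.
3. Set $Z=WX^{-1}$. In the block partitioning of $A$, factorize $Z=L\Omega V$, with $L$ unit block lower triangular, $\Omega$ block diagonal, and $V$ unit block upper triangular.
4. Set $D=\operatorname{sym}\Omega$, with Cholesky factorization $D=R_D^TR_D$. Return $R=R_DL^T$, so that $B=LDL^T$.

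The canonical correlations are not computed. They enter only through the signs of the eigenvalues of the pivots $\Delta_k$. In contrast to orthogonal dropping, these signs reflect the coupling across the whole cut in $A$ itself, regardless of earlier approximations.

### 2.3. Cost and storage

All operation counts refer to exact arithmetic. For an unstructured matrix the algorithm costs $O(N^3)$.

Suppose instead that $A$ is given in SSS form with ranks at most $\rho$, and let $m=\max_km_k$. Write $X^{-1}=(X^TX)^{-1}X^T$. The algorithm then consists of $n$ congruence diagonalizations of order at most $2m$ and a fixed number of operations on SSS matrices. These are products, block triangular factorizations, inversions of triangular factors, and a final reduction to minimal generators. Each costs $O(n(m+\rho)^3)$ and enlarges the generators by at most a constant factor [4, 6]. The total cost is therefore $O(n(m+\rho)^3)$. Corollary 3.8 uses this to treat dense matrices.

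With $r=\max_kr_k$, the factor needs $O(n(m+r)^2)$ storage and operations per application. This is $O(rN)$ for blocks of order about $r$. Moreover, the block rows $i+1,\dots,j$ of $B$, without their diagonal block, have rank at most $r_i+r_j$. Hence $B$ is also hierarchically semiseparable (HSS) with rank at most $2r$, for any tree of consecutive block intervals.

## 3. Analysis

### 3.1. Preliminaries

Let $P_k$ be the $A$-orthogonal projector onto $\mathcal P_k$. The numbers $\sigma_j^{(k)}$ are the singular values of $P_k$ restricted to $\mathcal Q_k$, measured in the $A$-norm. Thus $\sigma_j^{(k)}\le\sigma$ if and only if

$$\|P_kz\|_A\le\sigma\|z\|_A\quad\text{on a subspace of }\mathcal Q_k\text{ of codimension less than }j.\tag{3.1}$$

The next lemma collects standard facts.

**Lemma 3.1.** *Let $A$ and $B$ be SPD, fix a cut, and let $J=\operatorname{blockdiag}(I,-I)$ be partitioned at this cut.*

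(a) *The canonical correlations are unchanged by inversion and by block-diagonal congruences.*

(b) *The eigenvalues of $(JAJ)^{-1}A$ other than $1$ are the numbers $\chi(\sigma_j(A))^{\pm1}$ with $\sigma_j(A)>0$.*

(c) *$\chi(\sigma_j(A))\le\kappa(B^{-1}A)\,\chi(\sigma_j(B))$ for all $j$.*

*Proof.* A congruence that is block diagonal with respect to the cut changes the scaled off-diagonal submatrix only by orthogonal factors. One such congruence reduces $A$ to a direct sum of an identity and the matrices $\left(\begin{smallmatrix}1&\sigma_j\\\sigma_j&1\end{smallmatrix}\right)$. This gives (a) and (b).

If $aB\preceq A\preceq bB$ with $a>0$, then

$$\frac{v^TAv}{v^TJAJv}\le\frac ba\,\frac{v^TBv}{v^TJBJv}\qquad\text{for all }v\ne0.$$

Now (c) follows from (b) and the Courant–Fischer theorem. ∎

In particular,

$$\operatorname{rank}B_{12}^{(k)}\le\rho\quad\Longrightarrow\quad\kappa(B^{-1}A)\ge\chi\big(\sigma^{(k)}_{\rho+1}\big).\tag{3.2}$$

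So a preconditioner with $\kappa(B^{-1}A)\le\chi(\gamma)$ has rank at least $r_k(\gamma)$ at every cut $k$.

We next show that the algorithm terminates and record what is needed about $Z$.

**Lemma 3.2.** *Algorithm 2.1 does not break down, and $B$ is SPD. With $E=I-A^{-1}Z$, the following hold for $1\le k<n$.*

(a) *$\|Ex\|_A\le\gamma\|x\|_A$ for all $x$.*

(b) *$\operatorname{rank}R_{1:k,k+1:n}\le r_k$.*

(c) *There is a subspace $\mathcal X_k$ of dimension $N-N_k+r_k$ such that*

$$Ex\in\mathcal Q_k\quad\text{and}\quad P_kEx=\gamma^2P_kx\qquad\text{for all }x\in\mathcal X_k.$$

*Proof.* Let $S=A_{11}-A_{12}A_{22}^{-1}A_{21}$ at the cut $k$, so that $(A^{-1})_{11}=S^{-1}$. Up to a symmetric permutation, $H_{1:k,1:k}$ is

$$\begin{pmatrix}-(1-\gamma^2)A_{11}&I\\I&-S^{-1}\end{pmatrix},$$

which is congruent to

$$\operatorname{blockdiag}\big(\gamma^2A_{11}-A_{12}A_{22}^{-1}A_{21},\ -S^{-1}\big).$$

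It is therefore nonsingular and has exactly $N_k-r_k$ positive eigenvalues. The same holds for $k=n$, with $S=A$. Hence step 1 is possible. By Sylvester's law of inertia, $\Theta_1,\dots,\Theta_k$ have $N_k-r_k$ columns in total. In particular, $X$ is square.

The matrix $G^THG=\operatorname{blockdiag}(\Theta_k^T\Delta_k\Theta_k)$ is positive definite, so $q(Xc,Wc)>0$ for $c\ne0$. By (2.2), $Xc\neq0$. Thus $X$ is invertible and $q(x,Zx)\ge0$ for all $x$, which is (a).

It follows that $\operatorname{sym}Z\succeq(1-\gamma)A$, so the factorization in step 3 exists. The matrix

$$T=L^{-1}ZL^{-T}=\Omega VL^{-T}\tag{3.3}$$

is block upper triangular with diagonal $\Omega$, and $\operatorname{sym}T$ is SPD. Hence $D=\operatorname{blockdiag}(\operatorname{sym}T)$ and $B$ are SPD.

The first $k$ block columns of $X$ and of $W$ lie in $\mathcal P_k$, because $U^{-1}$ is block upper triangular. So $Z$ maps a subspace of $\mathcal P_k$ of codimension $r_k$ into $\mathcal P_k$, and $\operatorname{rank}Z_{21}\le r_k$. Since $Z_{21}=L_{21}\Omega_{11}V_{11}$, this proves (b).

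Finally, let $\mathcal X_k$ be spanned by the last $n-k$ block columns of $X$. It has the stated dimension. The matrix $HG=U^T\Delta\operatorname{blockdiag}(\Theta_j)$ is block lower triangular. Therefore, for $x\in\mathcal X_k$, both

$$Zx-(1-\gamma^2)Ax=A(\gamma^2x-Ex)\qquad\text{and}\qquad x-A^{-1}Zx=Ex$$

lie in $\mathcal Q_k$. As $Az\in\mathcal Q_k$ is equivalent to $P_kz=0$, this is (c). ∎

Now set

$$C=L^{-1}AL^{-T},\qquad \widehat C=TC^{-1}T^T,\qquad K=C^{-1/2}TC^{-1/2}.$$

Then $\kappa(B^{-1}A)=\kappa(D^{-1}C)$. The matrix $K$ is orthogonally similar to $A^{-1/2}ZA^{-1/2}$, so $\|I-K\|\le\gamma$ by Lemma 3.2(a). Consequently

$$\operatorname{sym}T\succeq(1-\gamma)C,\qquad(1-\gamma)^2C\preceq\widehat C\preceq(1+\gamma)^2C,\tag{3.4}$$

$$(1+\gamma)^{-1}C^{-1}\preceq\operatorname{sym}(T^{-1})\preceq(1-\gamma)^{-1}C^{-1}.\tag{3.5}$$

Only the left inequality in (3.5) needs comment. If $z=Ky$, then $\|z-y\|\le\gamma\|y\|$ and $\|z\|\le(1+\gamma)\|y\|$. Hence

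$$2z^TK^{-1}z\ge\|z\|^2+(1-\gamma^2)\|y\|^2\ge\frac{2\|z\|^2}{1+\gamma}.$$

### 3.2. Block-diagonal preconditioner

The first ingredient is an estimate for block Jacobi preconditioning that does not involve the number of blocks. It works with the matrix logarithm. We use Bhatia's inequality [3], which states that for SPD matrices $C_1,C_2$ and every unitarily invariant norm, in particular the trace norm,

$$\|\log C_1-\log C_2\|_*\le\big\|\log\big(C_2^{-1/2}C_1C_2^{-1/2}\big)\big\|_*.\tag{3.6}$$

The normalization at the start of the proof is Mostow's decomposition [16]; see [15] for its use in preconditioning. Inequality (3.7) below is a matrix analogue of the bound on a transfer function by its Hankel singular values [7].

**Theorem 3.3.** *Let $F$ be an SPD block matrix and $\Pi_F=\max_k\prod_{j\ge1}\chi(\sigma_j^{(k)}(F))$. Then*

$$\kappa\big(\operatorname{blockdiag}(F)^{-1}F\big)\le\Pi_F^{\,3\pi}.$$

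*Proof.* For a block-diagonal SPD matrix $D_0$, let $\phi(D_0)$ be the sum of the squared logarithms of the eigenvalues of $D_0^{-1}F$. The sublevel sets of $\phi$ are compact, so it has a minimizer. Both sides of the assertion are invariant under block-diagonal congruences, and we may assume that the minimizer is $I$.

Let $M=\log F$. For a symmetric block-diagonal $Y$, the derivative of $\phi(e^{tY})$ at $t=0$ is $-2\operatorname{tr}(YM)$. Hence $\operatorname{blockdiag}(M)=0$.

Fix a cut and apply (3.6) to $F$ and $JFJ$. Since $\log(JFJ)=JMJ$, the left side is $4\|M_{12}\|_*$. By Lemma 3.1(b), the right side is $2\sum_j\log\chi(\sigma_j(F))$. Thus $\|M^{(k)}_{12}\|_*\le\frac12\log\Pi_F$ for all $k$.

We claim that

$$\|M\|\le2\pi\max_k\|M_{12}^{(k)}\|_*.\tag{3.7}$$

By continuity it suffices to bound $|v^TMv|$ for unit vectors $v$ whose blocks $v_i$ are all nonzero. Divide $[0,1]$ into consecutive intervals $I_i$ of length $\|v_i\|^2$, with midpoints $t_i$. Let $\Phi_k$ be the matrix with blocks $v_iv_j^T/(t_j-t_i)$, $i\le k<j$. Since $\sum_{k=i}^{j-1}(t_{k+1}-t_k)=t_j-t_i$,

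$$\tfrac12v^TMv=\sum_{i<j}v_i^TM_{i,j}v_j=\sum_{k=1}^{n-1}(t_{k+1}-t_k)\operatorname{tr}\big(\Phi_k^TM_{12}^{(k)}\big).\tag{3.8}$$

For unit vectors $a=(a_i)_{i\le k}$ and $b=(b_j)_{j>k}$, define $f=\|a_i\|/\|v_i\|$ on $I_i$ and $g=\|b_j\|/\|v_j\|$ on $I_j$. These functions have unit $L^2$ norm and are supported on opposite sides of a point. By convexity, $1/(t_j-t_i)$ is at most the mean of $1/(t-s)$ over $I_i\times I_j$. Hilbert's integral inequality [13] therefore gives

$$|a^T\Phi_kb|\le\iint\frac{f(s)g(t)}{t-s}\,ds\,dt\le\pi.$$

So $\|\Phi_k\|\le\pi$, and (3.7) follows from (3.8) and $t_n-t_1\le1$.

With $\mu=\pi\log\Pi_F$ we have shown that $e^{-\mu}I\preceq F\preceq e^\mu I$. Also $F=e^M\succeq I+M$, so $I\preceq\operatorname{blockdiag}(F)\preceq e^\mu I$. The condition number is thus at most $e^{3\mu}$. ∎

### 3.3. The discarded correlations

The next lemma is the central step. It shows that the algorithm removes the $r_k$ largest correlations at all cuts simultaneously, without increasing any of the others. For time-invariant systems and absolute errors, Glover [7] proved a related estimate for the anticausal part of a Hankel-norm approximation.

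**Lemma 3.4.** *For $1\le k<n$ and $i\ge1$,*

$$\sigma_i^{(k)}(\widehat C)\le\sigma^{(k)}_{r_k+i}(A).$$

*Proof.* By (3.3),

$$\widehat C=L^{-1}ZA^{-1}Z^TL^{-T}=\Omega\,\big(V^{-T}AV^{-1}\big)^{-1}\,\Omega^T.$$

By Lemma 3.1(a), $\widehat C$ has the same correlations as $V^{-T}AV^{-1}$. The latter is the Gram matrix of the columns of $V^{-1}$ in the $A$-inner product.

Fix $k$. The first $k$ block columns of $V^{-1}$ span $\mathcal P_k$. Since $ZV^{-1}=L\Omega$ is invertible and block lower triangular, the remaining columns span

$$\mathcal Y=\{y:Zy\in\mathcal Q_k\}=\{y:P_kEy=P_ky\}.$$

Thus $\mathbb R^N=\mathcal P_k\oplus\mathcal Y$, and the correlations of $\widehat C$ are the singular values of $P_k$ restricted to $\mathcal Y$. In the rest of the proof all norms are $A$-norms, and we write $z'=P_kz$ and $z''=z-P_kz$.

Let $\sigma=\sigma^{(k)}_{r_k+i}<\gamma$. By (3.1), there is a subspace $\mathcal Q^\circ\subset\mathcal Q_k$ of codimension less than $r_k+i$ on which $\|z'\|\le\sigma\|z\|$. By Lemma 3.2(c), the space

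$$\mathcal X^\circ=\{x\in\mathcal X_k:Ex\in\mathcal Q^\circ\}$$

has dimension at least $N-N_k-i+1$. For $x\in\mathcal X^\circ$ we have $\gamma^2\|x'\|=\|(Ex)'\|\le\sigma\gamma\|x\|$, that is,

$$\gamma^2\|x'\|^2\le a\|x''\|^2,\qquad a=\frac{\gamma^2\sigma^2}{\gamma^2-\sigma^2}.\tag{3.9}$$

In particular $\mathcal X^\circ\cap\mathcal P_k=\{0\}$. The projection of $\mathcal X^\circ$ onto $\mathcal Y$ along $\mathcal P_k$ therefore has codimension less than $i$ in $\mathcal Y$. It remains to show that $\|y'\|\le\sigma\|y\|$ on this projection.

Let $y\in\mathcal Y$ be the projection of $x\in\mathcal X^\circ$. Then

$$y''=x'',\qquad(Ey)'=y',\qquad(Ex)'=\gamma^2x'.$$

For real $t$, Lemma 3.2(a) gives $\|(E(x+ty))'\|\le\gamma\|x+ty\|$, or

$$\|\gamma^2x'+ty'\|^2\le\gamma^2\|x'+ty'\|^2+\gamma^2(1+t)^2\|y''\|^2.$$

The inner products of $x'$ and $y'$ on the two sides cancel. Dividing by $1-\gamma^2$ and using (3.9), we obtain

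$$t^2\|y'\|^2\le\big(a+b(1+t)^2\big)\|y''\|^2,\qquad b=\frac{\gamma^2}{1-\gamma^2}.$$

The choice $t=-1-a/b$ yields

$$\|y'\|^2\le\frac{ab}{a+b}\|y''\|^2=\frac{\sigma^2}{1-\sigma^2}\|y''\|^2,$$

which is $\|y'\|\le\sigma\|y\|$. ∎

### 3.4. Triangular matrices with numerical range in a sector

For the bound (1.3) we use the triangular form of $T$ directly. We need Szegő's inequality (see [19]): a polynomial $p$ of degree at most $d$ satisfies

$$\max_{|z|\le1}|p'(z)|\le d\max_{|z|=1}|\operatorname{Re}p(z)|.\tag{3.10}$$

From now on $\theta=\arcsin\gamma$ and $\alpha=2\theta/\pi$.

**Lemma 3.5.** *Let $0<\gamma<1$, and let $F$ be a real block upper triangular matrix with $n$ diagonal blocks. Suppose that $u^*Fu\ne0$ and $|\arg u^*Fu|\le\theta$ for all complex $u\ne0$. Then*

$$\operatorname{sym}F\preceq(12n)^\alpha\operatorname{blockdiag}(\operatorname{sym}F).$$

*Proof.* For a real vector $v\ne0$, let

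$$f(z)=\sum_{i\le j}v_i^TF_{i,j}v_j\,z^{j-i}.$$

We must show that $f(1)\le(12n)^\alpha f(0)$. For $|z|=1$ we have $f(z)=u^*Fu$ with $u_j=z^jv_j$. By the maximum principle for harmonic functions, $\operatorname{Re}f>0$ and $|\arg f|\le\theta$ on the closed unit disc. The function $(f/f(0))^{1/\alpha}$ thus has nonnegative real part and equals $1$ at the origin. The Schwarz lemma gives

$$|f(z)|\le f(0)\left(\frac{1+|z|}{1-|z|}\right)^{\alpha},\qquad|z|<1.$$

Let $\beta=\max_{|z|=1}|f(z)|$. On the circle $|\operatorname{Im}f|\le\gamma\beta$, so (3.10), applied to $-\mathrm if$, gives $|f'|\le n\gamma\beta$ on the disc. Integrating along a radius from $|z|=1-1/(2n)$ to a point where $|f|=\beta$, we find

$$\beta\le(4n)^\alpha f(0)+\gamma\beta/2.$$

Finally, $(1-\gamma/2)^{-1}\le2^\gamma\le2^{\pi\alpha/2}\le3^\alpha$. ∎

### 3.5. Main theorem

We can now prove both estimates for the same factor.

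**Theorem 3.6 (main theorem).** *Let $A$ be an SPD matrix with $n\times n$ blocks, let $0\le\gamma<1$, and define $r_k$ and $\Pi$ by (2.1). There is an invertible upper triangular $R$ with*

$$\operatorname{rank}R_{1:k,k+1:n}\le r_k,\qquad k=1,\dots,n-1,$$

*such that $B=R^TR$ satisfies both*

$$\kappa(B^{-1}A)\le\chi(\gamma)^3\,\Pi^{3\pi}\tag{3.11}$$

*and*

$$\kappa(B^{-1}A)\le\chi(\gamma)\,(12n)^{\frac4\pi\arcsin\gamma}.\tag{3.12}$$

*If $\gamma$ is positive and differs from all $\sigma_j^{(k)}$, Algorithm 2.1 returns such an $R$.*

*Proof.* Assume first that the algorithm applies. The rank bounds are Lemma 3.2(b), and it remains to estimate $\kappa(D^{-1}C)$.

Let $\widehat D=\operatorname{blockdiag}(\widehat C)$. Theorem 3.3 and Lemma 3.4 give $\kappa(\widehat D^{-1}\widehat C)\le\Pi^{3\pi}$. Multiplying (3.5) by $T$ on the left and $T^T$ on the right gives

$$(1+\gamma)^{-1}\widehat C\preceq\operatorname{sym}T\preceq(1-\gamma)^{-1}\widehat C.$$

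Taking block-diagonal parts, we get $\kappa(D^{-1}\widehat D)\le\chi(\gamma)$. By (3.4), $\kappa(\widehat C^{-1}C)\le\chi(\gamma)^2$. The product of these three bounds is (3.11).

Next, $\|I-K\|\le\gamma$ implies $|u^*Tu-u^*Cu|\le\gamma\,u^*Cu$ for complex $u$. So $T$ satisfies the assumptions of Lemma 3.5. So does $T^{-1}$, since $u^*T^{-1}u$ is the complex conjugate of $y^*Ty$ for $y=T^{-1}u$.

We also have $\operatorname{sym}(\Omega^{-1})\preceq D^{-1}$. Indeed, for real $v$ and $y=\Omega^{-1}v$,

$$\|y\|_D^2=v^Ty\le\|v\|_{D^{-1}}\|y\|_D,$$

so that $v^T\Omega^{-1}v\le v^TD^{-1}v$.

With $\Lambda=(12n)^\alpha$, Lemma 3.5, (3.4), and (3.5) now give

$$(1-\gamma)C\preceq\Lambda D,\qquad(1+\gamma)^{-1}C^{-1}\preceq\Lambda D^{-1}.$$

Hence $\kappa(D^{-1}C)\le\chi(\gamma)\Lambda^2$, which is (3.12).

If $\gamma$ is zero or equals a canonical correlation, apply the above to thresholds decreasing to $\gamma$. Near $\gamma$ they give the same $r_k$ and $\Pi$. Scale the resulting preconditioners so that $A\preceq B\preceq\kappa(B^{-1}A)A$. They form a bounded family, and any limit point is SPD and satisfies the rank bounds, (3.11), and (3.12). Its Cholesky factor is the required $R$. ∎

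### 3.6. Threshold strategies

For given rank bounds, let $\kappa_{\rm opt}$ be the infimum of $\kappa(B^{-1}A)$ over all SPD matrices $B$ that obey them. The first two parts of the following corollary estimate this optimum. The last two give rules for choosing the threshold.

**Corollary 3.7.** *Let $A$ be SPD, and let $B$ be the preconditioner of Theorem 3.6 for a threshold $0\le\gamma<1$.*

(a) *For the rank bounds $r_k(\gamma)$, the inequalities (1.2) hold.*

(b) *For arbitrary rank bounds $\rho_k$ and $\gamma_*=\max_k\sigma^{(k)}_{\rho_k+1}$,*

$$\chi(\gamma_*)\le\kappa_{\rm opt}\le\chi(\gamma_*)\,(12n)^{\frac4\pi\arcsin\gamma_*}.$$

(c) *If $\sigma_j^{(k)}\le s_j$ for all $j$ and $k$, where $\sum_js_j<\infty$, then $B$ has ranks at most $\#\{j:s_j>\gamma\}$, and*

$$\kappa(B^{-1}A)\le\chi(\gamma)^3\exp\Big(\frac{6\pi}{1-\gamma}\sum_j\min(s_j,\gamma)\Big).$$

*This bound is independent of $n$, $N$, and $\kappa(A)$, and tends to $1$ as $\gamma\to0$.*

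(d) *If $\gamma\le1/\log(12n)$, then $\kappa(B^{-1}A)<15$.*

*Proof.* The lower bounds are (3.2). For (a), lower the threshold to $\gamma_*=\max_k\sigma^{(k)}_{r_k+1}$. This changes neither $r_k$ nor $\Pi$, and $\chi(\gamma_*)\le\Pi$. So (3.11) gives $\kappa_{\rm opt}\le\Pi^{3+3\pi}\le\Pi^{13}$.

For (b), use (3.12) and $r_k(\gamma_*)\le\rho_k$. For (c), use (3.11) and $\chi(s)\le\exp(2s/(1-\gamma))$ for $s\le\gamma$. For (d), we have $\frac4\pi\arcsin\gamma\le2\gamma$ and $\gamma<1/3$, so (3.12) is at most $2e^2<15$. ∎

The algorithm can also recompress an accurate preconditioner whose ranks are too large.

**Corollary 3.8.** *Let $\widetilde A$ be SPD with $\kappa(\widetilde A^{-1}A)\le c$, and define $\tilde\gamma$ by $\chi(\tilde\gamma)=c\,\chi(\gamma)$. Theorem 3.6, applied to $\widetilde A$ and $\tilde\gamma$, gives a preconditioner $B$ whose ranks are at most the numbers $r_k(\gamma)$ of $A$, with*

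$$\kappa(B^{-1}A)\le c^2\chi(\gamma)\,(12n)^{\frac4\pi\arcsin\tilde\gamma}.$$

*Proof.* Lemma 3.1(c) gives $\sigma^{(k)}_{r_k+1}(\widetilde A)\le\tilde\gamma$. Now use (3.12) and $\kappa(B^{-1}A)\le c\,\kappa(B^{-1}\widetilde A)$. ∎

For a dense $A$, one may obtain $\widetilde A$ by orthogonal dropping in SSS form. By [17, (3.21) and (3.39)], the absolute tolerance $\varepsilon/(n\|A^{-1}\|^{1/2})$ ensures $c=1+O(\varepsilon)$. If this first factorization has maximal rank $\rho$ and blocks of order about $\rho$, it costs $O(\rho N^2)$ [11, 17]. By section 2.3, the recompression adds only $O(\rho^2N)$.

### 3.7. Sharpness

The exponent in (3.12) cannot be improved by any choice of preconditioner. The next theorem restricts only the ranks of the individual blocks $B_{i,j}$, so it covers the HSS format on the same partitioning as well. The proof starts from a power weight, a classical source of conditional bases [14, 18].

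**Theorem 3.9.** *Let $n\ge2$, $r\ge0$, and $0<\gamma<1$. There is an SPD matrix $A$ with $n$ diagonal blocks of order $r+1$ and with $r_k(\gamma)=r$ for $1\le k<n$, such that*

$$\kappa(B^{-1}A)>(n/2)^{\frac4\pi\arcsin\gamma}$$

*for every SPD matrix $B$ whose blocks $B_{i,j}$, $i\ne j$, have rank at most $r$.*

*Proof.* Consider first $r=0$. Identify $x\in\mathbb R^n$ with the polynomial $x(z)=\sum_jx_jz^{j-1}$. Integrals below are means over $z=e^{\mathrm it}$. Define the SPD Toeplitz matrix $A_0$ by

$$x^TA_0y=\int\bar xy\,\varphi,\qquad\varphi(t)=|\cot(t/2)|^\alpha.$$

The function $\psi(z)=((1+z)/(1-z))^\alpha$ belongs to the Hardy space $H^1$, as $\alpha<1$. On the circle it equals $\varphi e^{\pm\mathrm i\theta}$, so $|\varphi-\psi\cos\theta|=\gamma\varphi$.

If $x\in\mathcal P_k$ and $y\in\mathcal Q_k$, then $\bar xy$ agrees on the circle with a polynomial that vanishes at $0$. Hence $\int\bar xy\psi=0$, and

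$$|x^TA_0y|\le\gamma\int|x||y|\varphi\le\gamma\|x\|_{A_0}\|y\|_{A_0}.$$

All correlations of $A_0$ are thus at most $\gamma$.

Let $u(z)=\sum_{j=1}^{n-1}\sin(j\pi/n)z^{j-1}$ and $v(z)=(1+z)u(z)$. Let $\nu$ be the probability measure on the circle with density proportional to $|v|^2$. Since

$$\int|(1\pm z)u|^2=\big(2\pm2\cos(\pi/n)\big)\int|u|^2,$$

we have

$$\int\tan^2(t/2)\,d\nu=\tan^2\frac{\pi}{2n}\le\frac4{n^2}.$$

Jensen's inequality, which is strict here, gives $\int\varphi\,d\nu>(n/2)^\alpha$ and $\int\varphi^{-1}d\nu<(n/2)^{-\alpha}$.

The vector $\tilde v$ with $\tilde v(z)=v(-z)$ satisfies $\tilde v^TB\tilde v=v^TBv$ for every diagonal $B$. As $\varphi(t+\pi)=1/\varphi(t)$,

$$\kappa(B^{-1}A_0)\ge\frac{v^TA_0v}{\tilde v^TA_0\tilde v}=\frac{\int\varphi\,d\nu}{\int\varphi^{-1}d\nu}>(n/2)^{2\alpha}=:c.\tag{3.13}$$

Now let $r\ge1$. On vectors with blocks $(x_j,y_j)\in\mathbb R\times\mathbb R^r$, define $A_\varepsilon$ by the quadratic form

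$$x^TA_0x+\Big\|\sum_jy_j\Big\|^2+\varepsilon\sum_j\|y_j\|^2.$$

At each cut the $y$-part contributes $r$ nonzero correlations, which tend to $1$ as $\varepsilon\to0$. So $r_k(\gamma)=r$ for small $\varepsilon>0$.

Suppose that the assertion fails for all these matrices. Then there are matrices $B_\varepsilon$, with off-diagonal blocks of rank at most $r$, such that $A_\varepsilon\preceq B_\varepsilon\preceq cA_\varepsilon$. Let $B$ be a limit point as $\varepsilon\to0$. It obeys the same rank bounds, and it annihilates all vectors with $x=0$ and $\sum_jy_j=0$. Its quadratic form therefore depends only on $(x,\sum_jy_j)$. In these variables its matrix satisfies

$$\begin{pmatrix}A_0&\\&I\end{pmatrix}\preceq\begin{pmatrix}B_0&F\\F^T&Y\end{pmatrix}\preceq c\begin{pmatrix}A_0&\\&I\end{pmatrix}.$$

Let $F_i$ be the $i$th row of $F$. For $i\ne j$,

$$B_{i,j}=\begin{pmatrix}(B_0)_{ij}&F_i\\F_j^T&Y\end{pmatrix}$$

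has rank at most $r$, and $Y$ is invertible of order $r$. Hence $(B_0)_{ij}=F_iY^{-1}F_j^T$, and $S=B_0-FY^{-1}F^T$ is diagonal. Schur complements preserve the order $\preceq$, so $A_0\preceq S\preceq cA_0$. This contradicts (3.13). ∎

Together with Corollary 3.7(d), this shows that a threshold rule $\gamma=\gamma(n)$ makes $\kappa_{\rm opt}$ uniformly bounded over all SPD matrices exactly when $\gamma(n)=O(1/\log n)$ and $\sup_n\gamma(n)<1$. The second condition is needed by (3.2). For the finitely many $n$ at which such a rule may exceed $1/\log(12n)$, or for a larger constant in the rule, use (3.12) directly. The theorem also shows that the product $\Pi$ in (3.11) cannot be replaced by a function of $\gamma$ alone.

## 4. Comparison with orthogonal dropping

The accuracies $\gamma_k$ in (1.1) are measured during a factorization, whereas the $\sigma_j^{(k)}$ are properties of $A$. We therefore compare the two methods on one matrix and with the same rank budget.

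Fix $0<\gamma<1$ and let

$$A'=I-vv^T,\quad v_k^2=\gamma^2(1-\gamma^2)^{n-k},\qquad A''=\big(\gamma^{|i-j|}\big)_{i,j=1}^n.$$

Since $1-\|v\|^2=(1-\gamma^2)^n>0$, both matrices are SPD. Let $A$ be their direct sum, ordered so that block $k$ contains the $k$th unknown of each.

At every cut, each summand has one nonzero canonical correlation, and that of $A''$ equals $\gamma$. Hence $r_k(\gamma)\le1$ and $\Pi\le\chi(\gamma)^2$. Theorem 3.6 gives a factor with ranks at most one and

$$\kappa(B^{-1}A)\le\chi(\gamma)^{3+6\pi}\qquad\text{for all }n.$$

Now apply orthogonal dropping with the SSS pattern [17, sections 2.2 and 2.3], truncating the SVD to rank one. We show by induction that every step keeps the part coming from $A''$ and drops the new row coming from $A'$.

If this holds before step $k$, the submatrix to be truncated is a direct sum of two rank-one matrices. The part from $A''$ is exact and has squared norm $\gamma^2+\dots+\gamma^{2(n-k)}\ge\gamma^2$. Put

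$$s=\sum_{j>k}v_j^2=1-(1-\gamma^2)^{n-k}<1-v_k^2.$$

The part from $A'$ has squared norm $v_k^2s/(1-v_k^2)<\gamma^2$, so it is the one dropped.

The accuracy of this step, as defined in [17, (3.12)], satisfies

$$\gamma_k^2=\frac{v_k^2\,s}{(1-v_k^2)(1-s)}<\gamma^2.$$

Every step is thus more accurate than the threshold. Yet the resulting preconditioner $B_{\rm od}$ is the direct sum of $\operatorname{diag}(1-v_k^2)$ and $A''$. The matrix $B_{\rm od}^{-1}A$ has the eigenvalue $1$, while the Rayleigh quotient of $v$ is at most $(1-\|v\|^2)/(1-\gamma^2)$. Therefore

$$\kappa(B_{\rm od}^{-1}A)\ge(1-\gamma^2)^{-(n-1)}.$$

On this example, exponential growth in the number of steps actually occurs for orthogonal dropping, although another factor of rank one keeps the condition number bounded.

## 5. Concluding remarks

For any SPD matrix, the canonical correlations at the individual cuts give both a lower and an upper bound on what a semiseparable preconditioner can achieve. Keeping the correlations above a threshold yields a condition number controlled by the threshold and the correlations discarded at one cut. When these do not decay, the growth with the number of blocks is at most polynomial, with the optimal exponent $\frac4\pi\arcsin\gamma$.

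Several points remain open. We do not claim that the exponents in (1.2) and (3.11) are the best possible. The analysis assumes exact arithmetic, and we have not studied the numerical stability of the indefinite factorization in Algorithm 2.1 or tested it numerically. Finally, the quadratic cost for dense matrices depends on the rank of a preliminary accurate factorization. It would be useful to reach the bounds of Theorem 3.6 at a cost governed by the final ranks alone.
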